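# A Shifted Block Greedy Kaczmarz Method Converges Linearly from Almost Every Start on Feasible Linear Complementarity Problems of Eaves' Class L

Claude

*Autonomous unpublished manuscript*

## Abstract

Ai and Li bound the expected error of a block greedy Kaczmarz method for the Fischer–Burmeister equations of a linear complementarity problem. Their bound needs a tangential cone condition, a full-rank Jacobian, well-conditioned blocks and tightly clustered rows. We keep their block update, select blocks by their full residuals, and add a vanishing shift, secant extrapolation and restarts. All four hypotheses can then be dropped. For every feasible problem whose matrix lies in Eaves' class L, which contains the sufficient, copositive-plus and strictly semimonotone matrices, the method converges R-linearly from almost every starting point. This holds for all partitions and all greedy choices, and solutions may be degenerate and nonisolated. The squared error has asymptotic factor at most $1-\kappa_*^{-2}$, where the limiting Frobenius condition number $\kappa_*$ is proved to be finite.

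**Keywords:** complementarity problem; block Kaczmarz method; Fischer–Burmeister function; homotopy; linear convergence; robotic grasping

**MSC:** 65H10; 65H20; 90C33

## 1. Introduction

A fingertip exerts force on an object only when the gap between them is closed. Once friction is linearized, models of robotic grasping therefore become linear complementarity problems (LCPs). Their matrices are typically nonsymmetric and singular, and their solutions need not be isolated. Kaczmarz methods are attractive for such problems because each step solves only a small block of linearized equations.

Strohmer and Vershynin [1] showed that the randomized Kaczmarz method for a consistent linear system reduces the expected squared error by the factor $1-\kappa_F^{-2}$, where $\kappa_F$ is the Frobenius condition number. Bai and Wu [2] introduced greedy randomized selection, and Su et al. [3] observed that it admits a deterministic analysis. Needell and Tropp [4] analyzed block steps.

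For smooth nonlinear systems, local convergence at a regular root is classical; see Martínez and Sampaio [5]. Wang et al. [6] obtained rates under the tangential cone condition. That condition remains an assumption in the recent work of Ding, Wang and Zou [7], who relax the rank requirement, and of Bao et al. [8].

Ai and Li [9] applied block greedy Kaczmarz steps, with blocks formed by K-means, to the Fischer–Burmeister equations of grasping problems. Their Theorem 1 gives the factor

$$
1-\frac{\bigl(1-2\eta\,\kappa_2^2(J_\tau)\bigr)(1-\delta)^2}{|\tau|\,(1+\delta)^2(1+\eta)^2\,\kappa_F^2(J)} \tag{1}
$$

for the expected squared error. Here $J$ is the generalized Jacobian, $\tau$ is the selected block, $\eta$ is the tangential cone constant, and $\delta$ measures the spread of the rows in the block. To obtain a contraction, one needs the cone condition, full column rank, $2\eta\kappa_2^2(J_\tau)<1$ and $\delta<1$. For the planar grasping model, the first two requirements cannot both hold on a neighborhood of any solution (Section 4.1). The iteration can also have an attracting cycle on a uniquely solvable LCP (Section 4.3).

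Among other inexpensive iterations, projection methods converge linearly on monotone problems, as shown by Tseng [10]. Alcantara and Lee [11] and Xiao, Zhang and Zhong [12] obtained global results for P-matrices. Larger classes are reached by pivoting or continuation. Eaves [13] proved that Lemke's algorithm processes his class $\mathbf L$. Kojima, Megiddo and Mizuno [14] constructed continuation methods for copositive-plus and strictly semimonotone matrices. Burke and Xu [15] proved global linear convergence of a Newton path-following method for $P_0\cap R_0$ matrices under a nondegeneracy condition.

We construct a shifted block greedy Kaczmarz method that requires no unknown problem constants. For every feasible LCP of class $\mathbf L$ and almost every starting point, its iterates converge to a solution $z^*$ and

$$
\limsup_{k\to\infty}\|z^{(k)}-z^*\|^{2/k}\le 1-\frac{s}{\kappa_*^2}<1. \tag{2}
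$$

Here $\kappa_*$ is the upper limit of the Frobenius condition numbers of the shifted Jacobians, and $s\ge1$ is a lower bound for the stable ranks of the blocks. Compared with (1), the losses due to $\eta$, $\delta$, $\kappa_2(J_\tau)$ and $|\tau|$ disappear, and the bound holds for every outcome of the block selection. It is an asymptotic bound, and we complement it with an $O(\log(1/\varepsilon))$ bound on the total number of updates.

Blocks may be single rows. To our knowledge, no global linear rate was previously known for a row-action method on class $\mathbf L$, or even on all sufficient matrices. We also sharpen (1) for the unshifted update under the cone condition.

The construction uses several established ideas: Lemke's covering vector and its smooth analogues [13,14], Sard's theorem as used in probability-one homotopies [16,17], and the Newton homotopy with secant prediction [18]. Two further facts give the rate. First, the shifted Jacobians stay uniformly nonsingular as the shift vanishes, however singular the original problem is. Second, the shift can be removed at the full speed of the linear Kaczmarz iteration.

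Section 2 collects definitions and preliminary lemmas. Section 3 gives the method and its analysis. Section 4 treats the grasping models and the cycling example, and Section 5 concludes.

## 2. Problem Description and Preliminaries

Fix $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$. The LCP asks for a point of

$$
S(q)=\{z:\ z\ge0,\ Mz+q\ge0,\ z^T(Mz+q)=0\}.
$$

It is *feasible* if the two inequalities have a common solution. Let $\phi(a,b)=\sqrt{a^2+b^2}-a-b$ be the Fischer–Burmeister function, applied to vectors componentwise. Then $S(q)$ is the zero set of $\Phi(z)=\phi(z,Mz+q)$.

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1$ for the vector of ones. For an $m\times d$ matrix $A$, let $\sigma_{\min}(A)$ be the smallest of its $\min\{m,d\}$ singular values, and put

$$
\kappa_2(A)=\frac{\|A\|}{\sigma_{\min}(A)},\qquad \kappa_F(A)=\frac{\|A\|_F}{\sigma_{\min}(A)},\qquad \operatorname{sr}(A)=\frac{\|A\|_F^2}{\|A\|^2}\ge1 .
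$$

The last quantity is the stable rank. The rows indexed by $\tau$ form $A_\tau$. If $m\le d$, then $\sigma_{\min}(A_\tau)\ge\sigma_{\min}(A)$, since $A_\tau A_\tau^T$ is a principal submatrix of $AA^T$. "Smooth" means $C^\infty$.

**Definition 1** ([13,19]). The matrix $M$ is *semimonotone* if $S(p)=\{0\}$ for all $p>0$. It is *copositive* if $z^TMz\ge0$ for all $z\ge0$. It belongs to $\mathbf L$ if it is semimonotone and, for every nonzero $\hat z\in S(0)$, there are nonnegative diagonal matrices $D_1,D_2$ with $D_2\hat z\ne0$ and $(D_1M+M^TD_2)\hat z=0$.

**Definition 2.** The pair $(M,q)$ is *admissible* if $M$ is semimonotone and $S(p)$ is bounded, possibly empty, for every $p>q$.

**Lemma 1** ([13,20]). *The class $\mathbf L$ contains the copositive-plus, strictly semimonotone and sufficient matrices. In particular, it contains all P-matrices and all positive semidefinite matrices, symmetric or not.*

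The next lemma is a version of the classical ray arguments for Lemke's algorithm [19].

**Lemma 2.** *The pair $(M,q)$ is admissible in each of the following cases:*

*(i) $M\in\mathbf L$ and the LCP is feasible;*

*(ii) $M$ is copositive and $q^T\hat z\ge0$ for all $\hat z\in S(0)$.*

**Proof.** The set $S(p)$ is the union, over $I\subseteq\{1,\dots,n\}$, of the polyhedra

$$
P_I(p)=\{z\ge0:\ Mz+p\ge0,\ z_i=0\ (i\notin I),\ (Mz+p)_i=0\ (i\in I)\}.
$$

Suppose that $p>q$ and $S(p)$ is unbounded. Then, for some $I$, there are $z\in P_I(p)$ and $0\neq\hat z\in P_I(0)\subseteq S(0)$.

(i) The vector $y=D_2\hat z\ge0$ is nonzero and supported on $I$, while $M^Ty=-D_1M\hat z\le0$ vanishes on $I$. Thus $y^Tp=y^T(Mz+p)-(M^Ty)^Tz=0$. A feasible point $\tilde z$ gives $y^Tq=y^T(M\tilde z+q)-(M^Ty)^T\tilde z\ge0$. This contradicts $p>q$.

(ii) For any vector $p'$, every $u\in S(p')$ satisfies $p'^Tu=-u^TMu\le0$. Hence $M$ is semimonotone. Taking $p'=p$ and $u=z+\alpha\hat z$ with $\alpha\to\infty$ gives $p^T\hat z\le0\le q^T\hat z$, again a contradiction. $\square$

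**Lemma 3.** *The function $\phi$ is symmetric, convex, positively homogeneous and 3-Lipschitz. It is smooth off the origin, where $\|\nabla^2\phi(a,b)\|=(a^2+b^2)^{-1/2}$, and it satisfies*

$$
|\min\{a,b\}|\le2|\phi(a,b)|.
$$

*For $b>0$ we have $\phi(a,b)=-a+\psi(a,b)$, where $0\le\psi\le\min\{|a|,a^2/b\}$ and both partial derivatives of $\psi$ are at most $|a|/b$ in modulus.*

The displayed inequality follows from Tseng's bound $(2-\sqrt2)|\min\{a,b\}|\le|\phi(a,b)|$ in [21]. The rest is direct calculation with $\psi=\sqrt{a^2+b^2}-b$.

## 3. Shifted Block Greedy Kaczmarz Method and Convergence Analysis

We first describe the block step. Let $F(x)=0$ be a system with Jacobian $A$ at the current point $x$. Where a component is not differentiable, its row may be any subgradient. Partition the rows in any way, choose a block $\tau$ with

$$
\|F_\tau(x)\|^2\,\|A\|_F^2\ge\|F(x)\|^2\,\|A_\tau\|_F^2, \tag{3}
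$$

and set

$$
x^+=x-A_\tau^\dagger F_\tau(x). \tag{4}
$$

We call this a *greedy step*. A suitable block exists because the two sides of (3) have the same sum over the blocks. The partition may change at every step, for example through K-means.

The update (4) is that of [9]. Every block passing the Bai–Wu threshold

$$
\frac{\|F_\tau\|^2}{\|A_\tau\|_F^2}\ge\frac12\left(\max_{\tau'}\frac{\|F_{\tau'}\|^2}{\|A_{\tau'}\|_F^2}+\frac{\|F\|^2}{\|A\|_F^2}\right)
$$

satisfies (3), so any sampling rule on these blocks is allowed. In [9], the threshold is evaluated on one representative row of each block. We use the whole block, because a representative residual may vanish while the others do not.

Next we shift the equations. Given $z^0\in\mathbb R^n$, put

$$
R=\lfloor\|z^0\|_\infty\rfloor+1,\qquad \mu=1+\|M\|_\infty,\qquad v=(\|q\|_\infty+12R\mu)\mathbf 1,
$$

and define

$$
G(z,t)=\phi(z,\,Mz+q+tv),\qquad r=G(z^0,1),\qquad H(z,t)=G(z,t)-tr .
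$$

Thus $H$ vanishes at $x^0=(z^0,1)$, and $H(z,0)=\Phi(z)$. We write $t(x)$ for the last coordinate of $x\in\mathbb R^{n+1}$, $H'$ for the full Jacobian, and $J=\partial_zH$. Algorithm 1 alternates extrapolations with greedy steps for $H=0$.

---

**Algorithm 1** Shifted Block Greedy Kaczmarz Method

**Require:** $M$, $q$, $z^0$.

1. Set $N=16$.
2. Begin a *run*: set $x_N=x^0$ and $d_N=(0,-1)\in\mathbb R^n\times\mathbb R$.
3. For the *stages* $j=N,N+1,\dots$, put $\theta_j=j^{-1/4}$ and $t_j=t(x_j)$, and execute Lines 4–7.
4. Let $h_j$ be the largest $h\in(0,\theta_j^2]$ with $t_j+h\,t(d_j)\ge\theta_jt_j$. Set $y_j=x_j+h_jd_j$. Call the stage *closing* if $t(y_j)=\theta_jt_j$.
5. If $j\ge2N$, abandon the run unless the stage is closing and $\|H(y_j)\|\le N\theta_j^2t_j$.
6. Starting at $y_j$, take greedy steps for $H=0$ until
$$\|H\|\le\varepsilon_j:=\theta_j^2\min\{\theta_j^2,t(y_j)\}.$$
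Keep $t$ fixed if the stage is closing or $j=N$, and otherwise update both $z$ and $t$. Abandon the run if $j$ steps do not suffice, or if an iterate is farther than $t(y_j)/2$ from $y_j$. Otherwise call the result $x_{j+1}$.
7. Set $d_{j+1}=(x_{j+1}-x_j)/\|x_{j+1}-x_j\|$, or $d_{j+1}=d_j$ if the two points coincide.

When a run is abandoned, double $N$ and return to Line 2.

---

Note that $\theta_j\le1/2$ and $t_{j+1}\ge t(y_j)/2>0$. An *update* is one extrapolation or one greedy step, and $x^{(k)}=(z^{(k)},t^{(k)})$ denotes the point after $k$ updates. In practice one stops when $\|\Phi(z^{(k)})\|$ is small. We analyze the infinite sequence, in exact arithmetic and with exact derivatives.

The analysis rests on four lemmas. The first controls the zeros of $H$ away from $t=0$.

**Lemma 4.** *(a) For $z,z'$ in the box $\mathcal B=\{\|z\|_\infty\le4R\}$, the matrix $J(z,1)$ is nonsingular and*

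$$
\|G(z,1)-G(z',1)\|_\infty\ge\tfrac12\|z-z'\|_\infty .
$$

*(b) If $(M,q)$ is admissible, then $x^0$ is the only zero of $H$ with $t=1$. Moreover, for every $\epsilon>0$ the zeros with $\epsilon\le t\le1$ form a compact set.*

**Proof.** (a) On $\mathcal B$ we have $Mz+q+v\ge8R\mu\mathbf 1$. By Lemma 3, $G(z,1)=-z+\psi(z,Mz+q+v)$, and the partial derivatives of $\psi$ are at most $1/(2\mu)$ in modulus. So $J(z,1)$ differs from minus the identity by at most $1/2$ in the $\infty$-norm. This proves (a). The same formula gives $\|r\|_\infty\le2R$.

(b) Let $H(z,t)=0$ with $t>0$, and put $u=\min\{z,Mz+q+tv\}$. Lemma 3 gives $\|u\|_\infty\le4Rt$. By construction,

$$
z-u\in S(p),\qquad p=q+tv+Mu-u\ge q+t(\|q\|_\infty+8R\mu)\mathbf 1 .
$$

If $t=1$, then $p>0$. Semimonotonicity gives $z=u\in\mathcal B$, and (a) gives $z=z^0$.

Now suppose that there are zeros $(z^l,t^l)$ with $\epsilon\le t^l\le1$ and $\|z^l\|\to\infty$. The corresponding $u^l$ and $p^l$ are bounded. Along a subsequence, $p^l\to p>q$ and $z^l-u^l\in P_I(p^l)$ for a fixed $I$.

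The set $\{p':P_I(p')\ne\emptyset\}$ is a projection of a polyhedron and is therefore closed, so $P_I(p)\neq\emptyset$. Any cluster point of $z^l/\|z^l\|$ is a nonzero element of $P_I(0)$. Hence $P_I(p)$ is unbounded, contrary to admissibility. $\square$

We now turn to small $t$. For each partition of the indices into three possibly empty sets $I_0,I_1,I_2$, define $\Theta:\mathbb R^n\to\mathbb R^n$ by

$$
\Theta_i(u)=\begin{cases}\phi\bigl(u_i,(Mu+v)_i\bigr),&i\in I_0,\\ -(Mu+v)_i,&i\in I_1,\\ -u_i,&i\in I_2.\end{cases} \tag{5}
$$

Call $z^0$ *generic* if $r$ has no zero entry and is a regular value both of $G(z,t)/t$, $t>0$, and of all $3^n$ maps (5). Each map is restricted to the open set on which no argument of $\phi$ equals $(0,0)$.

**Lemma 5.** *For arbitrary $M$ and $q$, Lebesgue-almost every $z^0$ is generic. If $z^0$ is generic, then $H'$ has rank $n$ at all zeros with $t>0$, and there is $\nu\in(0,1/2]$ such that*

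$$
\sigma_{\min}(J(z,t))\ge\nu\quad\text{whenever}\quad 0<t\le\nu,\quad \|H(z,t)\|\le\nu t. \tag{6}
$$

**Proof.** For fixed $R$, the maps in the definition do not depend on $z^0$. By Sard's theorem, the excluded vectors $r$ form a null set. By Lemma 4(a), the map $z^0\mapsto r$ has a Lipschitz inverse, so the excluded $z^0$ also form a null set. There are only countably many values of $R$. At a zero of $H$, the derivative of $G/t$ equals $H'/t$, which proves the rank assertion.

Suppose that (6) fails for every $\nu$. Then there are points $(z^l,t^l)$ with

$$
0<t^l\to0,\qquad G(z^l,t^l)/t^l\to r,\qquad \sigma_{\min}(J(z^l,t^l))\to0.
$$

Put $a^l=z^l/t^l$ and $b^l=Ma^l+q/t^l+v$. By homogeneity, $\phi(a^l,b^l)\to r$, so $\min\{a^l,b^l\}$ is bounded. After passing to a subsequence, Lemma 3 places every index in one of three sets:

- $I_0$: the pair $(a_i^l,b_i^l)$ converges, and its limit is nonzero because $r_i\neq0$;
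- $I_1$: $a_i^l\to+\infty$, $b_i^l\to-r_i$, and $\nabla\phi(a_i^l,b_i^l)\to(0,-1)$;
- $I_2$: $b_i^l\to+\infty$, $a_i^l\to-r_i$, and $\nabla\phi(a_i^l,b_i^l)\to(-1,0)$.

Define $Tu=\bigl((Mu)_{I_0\cup I_1},u_{I_0\cup I_2}\bigr)$ and $\hat q=(q_{I_0\cup I_1},0)$. The vectors

$$
Ta^l+\hat q/t^l=\bigl((b^l-v)_{I_0\cup I_1},\,a^l_{I_0\cup I_2}\bigr)
$$

converge. Multiplying by $t^l$ shows that $Tz^l\to-\hat q$, so $\hat q$ lies in the range of $T$. The displayed vectors therefore lie in that range, and their limit equals $Tu$ for some $u$.

It follows that $\Theta(u)=r$. Since $\nabla\phi$ is homogeneous of degree zero, also $J(z^l,t^l)\to\Theta'(u)$. Thus $\Theta'(u)$ is singular, which contradicts genericity. $\square$

From now on $z^0$ is generic. We shall use constants $L\ge1$ and $c_0>0$ such that $H$ is $L$-Lipschitz, $\|H'\|_F\le L$, and the following holds. If $t(y)>0$ and $\|H(y)\|\le c_0t(y)$, then $H$ is smooth on the ball $\|x-y\|\le c_0t(y)$, and on this ball

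$$
\|H'(x)-H'(y)\|_F\le L\,\frac{\|x-y\|}{t(y)} . \tag{7}
$$

Indeed, $G$ is globally Lipschitz, so for small $c_0$ we have $|G_i(x)|\ge|r_i|t(y)/2$ on the ball. Lemma 3 gives $\|\nabla^2\phi\|\le3/|\phi|$, and (7) follows for large $L$.

**Lemma 6.** *Let $(M,q)$ be admissible. There are a smooth unit-speed curve $\gamma:[0,\Lambda]\to H^{-1}(0)$, with $\gamma(0)=x^0$ and $t(\gamma(\Lambda))=0$, and constants $\sigma,\bar t\in(0,1/2]$ such that:*

*(a) $t(\gamma(a))>0$ and $\sigma_{\min}(H'(\gamma(a)))\ge\sigma$ for $a<\Lambda$;*

*(b) $\sigma_{\min}(J(\gamma(a)))\ge\sigma$ and $t(\gamma'(a))\le-\sigma$ whenever $a\le\bar t$ or $0<t(\gamma(a))\le\bar t$.*

**Proof.** By Lemmas 4 and 5, the zeros with $0<t\le1$ form a smooth one-dimensional manifold whose only boundary point is $x^0$. A compact connected one-dimensional manifold has zero or two boundary points, so the component of $x^0$ is not compact. By Lemma 4(b), it reaches the level $t=\nu$. Follow it until it first does so.

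By (6), it continues from there as a graph $z=z(t)$ with

$$
z'=-J^{-1}\partial_tH,\qquad \|z'\|\le L/\nu .
$$

This bound and the implicit function theorem extend the graph over all of $(0,\nu]$. Moreover, $z(t)\to\bar z\in S(q)$ as $t\to0$, and $u(t)=(z(t)-\bar z)/t$ is bounded.

We claim that the graph is smooth up to $t=0$. Let $\bar u$ be a cluster point of $u(t)$ as $t\to0$. Put $I_1=\{i:\bar z_i>0\}$ and $I_2=\{i:(M\bar z+q)_i>0\}$, and let $I_0$ contain the other indices. For $t>0$, consider

$$
Q(u,t)=G(\bar z+tu,t)/t .
$$

For $i\notin I_0$, the numerator is smooth near $(\bar u,0)$ and vanishes when $t=0$. Hence $Q_i$ extends smoothly, with $Q_i(u,0)=\Theta_i(u)$. For $i\in I_0$, homogeneity gives $Q_i(u,t)=\Theta_i(u)$. This is smooth near $\bar u$ because $\Theta_i(\bar u)=r_i\ne0$.

Now $\Theta(\bar u)=r$, so $\Theta'(\bar u)$ is nonsingular. The equation $Q=r$ therefore has a locally unique smooth solution $\tilde u(t)$ through $(\bar u,0)$. It agrees with $u(t)$ at arbitrarily small positive $t$. On a small interval $(0,\epsilon)$, the set on which they agree is closed, and it is open because $J$ is nonsingular. Hence $z(t)=\bar z+t\tilde u(t)$ there, which proves the claim.

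Parametrize the whole arc by length. Properties (a) and (b) follow from (6) and the bound on $z'$ near the end, from Lemma 4(a) near the start, and from Lemma 5 and compactness in between. $\square$

The curve may have turning points in $t$. This is why Line 6 usually updates $t$ as well as $z$. The next lemma shows that greedy steps behave like linear Kaczmarz steps whenever the residual is small relative to $t$.

**Lemma 7.** *For every $\sigma>0$ there are $\omega_0>0$, $K\ge1$ and $\lambda_0\in(0,1)$ with the following property. Let $t(y)>0$ and $\omega=\|H(y)\|/t(y)\le\omega_0$. Let $F$ be $H$, with $t$ either free or fixed at $t(y)$, and suppose that $A_0=F'(y)$ satisfies $\sigma_{\min}(A_0)\ge\sigma$. Then any greedy steps $y=y^0,y^1,\dots$ for $F$, whose blocks have stable rank at least $s\in[1,n]$, satisfy*

$$
\|y^l-y\|\le K\|H(y)\|,\qquad \|H(y^l)\|\le K\lambda^l\|H(y)\|,
$$

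*where $\lambda^2=\min\{\lambda_0^2,\ 1-s\,\kappa_F^{-2}(A_0)+K\omega\}$.*

**Proof.** We may assume $\sigma\le L$. Put

$$
\lambda_0^2=1-\frac{\sigma^2}{2L^2},\qquad K_0=\frac{2L}{\sigma^2(1-\lambda_0)} .
$$

Let $U$ be the ball of radius $2K_0\|H(y)\|$ about $y$. For small $\omega_0$, (7) gives $\|F'-A_0\|_F\le2LK_0\omega\le\sigma/2$ on $U$. The constants in $O(\omega)$ below depend only on $n$, $L$ and $\sigma$.

We measure the error at $x$ by $e=A_0^\dagger F(x)$. Then $F(x)=A_0e$, and $e$ lies in the row space of $A_0$. Suppose that

$$
\|x-y\|\le K_0\|H(y)\|,\qquad \|e\|\le\|H(y)\|/\sigma, \tag{8}
$$

as is true for $x=y$. Let $A=F'(x)$, and let $\Delta=-A_\tau^\dagger F_\tau(x)$ be the step. Since $\sigma_{\min}(A_\tau)\ge\sigma/2$,

$$
\|\Delta\|\le(2L/\sigma)\|e\|\le K_0\|H(y)\|.
$$

The step therefore stays in $U$. With the orthogonal projector $P=A_\tau^\dagger A_\tau$, we obtain

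$$
\Delta=-Pe+O(\omega)\|e\|,\qquad e^+=A_0^\dagger A_0(e+\Delta)+O(\omega)\|e\|.
$$

Since $A_0^\dagger A_0$ is also an orthogonal projector,

$$
\|e^+\|^2\le\|e\|^2-\|\Delta\|^2+O(\omega)\|e\|^2 .
$$

From $A_\tau\Delta=-F_\tau(x)$ and (3),

$$
\|\Delta\|^2\ge\frac{\|F_\tau(x)\|^2}{\|A_\tau\|^2}\ge s\,\frac{\|A_0e\|^2}{\|A\|_F^2}\ge\bigl(s\,\kappa_F^{-2}(A_0)-O(\omega)\bigr)\|e\|^2 .
$$

Choose $K\ge K_0$ larger than the combined implied constant. Then decrease $\omega_0$ so that $K\omega_0\le\sigma^2/(2L^2)$. This gives $\|e^+\|\le\lambda\|e\|$.

The steps taken so far have total length at most $2L\|H(y)\|/(\sigma^2(1-\lambda_0))=K_0\|H(y)\|$. Hence (8) persists by induction. Finally, $\|F(y^l)\|\le(L/\sigma)\lambda^l\|H(y)\|$, and $L/\sigma\le K$. $\square$

We can now prove the two convergence theorems. The first gives the rate of any run that is never abandoned, with no assumption on the matrix. The second shows that such a run always occurs for admissible problems.

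**Theorem 1.** *Let $M$ and $q$ be arbitrary, and let $z^0$ be generic. Suppose that some run of Algorithm 1 is never abandoned. Then $z^{(k)}$ converges to a point $z^*\in S(q)$, and*

$$
\kappa_*:=\limsup_{k\to\infty}\kappa_F(J(x^{(k)}))\le L/\nu .
$$

*Let $s\in[1,n]$ be a lower bound for the stable ranks of all but finitely many selected blocks; $s=1$ is always allowed. Then (2) holds. If $z^*+Mz^*+q>0$, then $\kappa_*=\kappa_F(\Phi'(z^*))$.*

**Proof.** Write $x_j=(z_j,t_j)$ in this run. For $j\ge2N$, Line 5 gives

$$
t_{j+1}=t(y_j)=\theta_jt_j,\qquad \|H(y_j)\|\le N\theta_jt_{j+1}. \tag{9}
$$

Thus $\ell_j=\log(1/t_{j+1})$ satisfies $\ell_j/j\to\infty$, and $\varepsilon_j=\theta_j^2t_{j+1}$ for large $j$.

For large $j$, (6) applies at $y_j$, and so does Lemma 7 with $\sigma=\nu$ and $\omega\le N\theta_j$. Every iterate of the stage then has residual at most $KN\theta_jt_{j+1}\le\nu t_{j+1}$. Hence (6) applies to all of them, and $\kappa_*\le L/\nu$.

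For $j>2N$, let $g_j=(z_j-z_{j-1})/(t_j-t_{j-1})$. Then

$$
y_j=x_j+(t_{j+1}-t_j)(g_j,1),\qquad x_{j+1}=x_j+(t_{j+1}-t_j)(g_{j+1},1).
$$

Since $\|x_{j+1}-y_j\|\le t_{j+1}/2$ and $t_j-t_{j+1}\ge t_j/2$, we get $\|g_{j+1}-g_j\|\le1$. Therefore $\|z_{j+1}-z_j\|=O(jt_j)$.

As $t_{j+1}\le t_j/2$, the sequence $z_j$ converges to some $z^*$, and $\|z_{j+1}-z^*\|=O(jt_{j+1})$. By continuity, $\Phi(z^*)=H(z^*,0)=0$. Every iterate of stage $j$ is within $t_{j+1}$ of $x_{j+1}$, so

$$
\|z^{(k)}-z^*\|\le\exp\bigl(-(1-o(1))\ell_j\bigr)\quad\text{for all updates $k$ of stage $j$}. \tag{10}
$$

It remains to count the updates. Fix $\rho$ with $(1-s/\kappa_*^2)^{1/2}<\rho<1$. For large $j$, the factor $\lambda$ in Lemma 7 is at most $\rho$. By (9), the tolerance is met after $l$ greedy steps once $KN\rho^l\le\theta_j$. Stage $j$ therefore uses at most

$$
2+\frac{\log(KN)+\log(t_j/t_{j+1})}{\log(1/\rho)} \tag{11}
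$$

updates. Summing over the stages, every update $k$ of stage $j$ satisfies

$$
k\le\frac{\ell_j}{\log(1/\rho)}+O(j)=\frac{(1+o(1))\,\ell_j}{\log(1/\rho)} .
$$

Together with (10), this gives $\limsup_k\|z^{(k)}-z^*\|^{1/k}\le\rho$. Letting $\rho$ decrease proves (2).

Finally, if $z^*+Mz^*+q>0$, then $H$ is smooth near $(z^*,0)$, and $J(x^{(k)})\to\Phi'(z^*)$. $\square$

**Theorem 2.** *Let $(M,q)$ be admissible; in particular, it may be any feasible problem with $M\in\mathbf L$. For almost every $z^0\in\mathbb R^n$, there are constants $N_0$ and $C$, depending only on $M,q,z^0$, such that the following hold for all partitions and all greedy choices.*

*(a) No run with $N\ge N_0$ is abandoned. Hence there are at most $\log_2N_0$ restarts, and all conclusions of Theorem 1 hold.*

*(b) For every $\varepsilon\in(0,1)$, a point with $\|\Phi(z^{(k)})\|\le\varepsilon$ is reached within $C\log(2/\varepsilon)$ updates.*

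**Proof.** Let $z^0$ be generic, and take $\gamma,\sigma,\bar t$ from Lemma 6. Extend $\gamma$ beyond $\Lambda$ along its tangent. Then $\gamma'$ is Lipschitz on $[0,\infty)$, with some constant $\Gamma$, and $t(\gamma(a))>0$ exactly when $a<\Lambda$. Put

$$
m_j=\min\{\theta_j^2,t_j\},\qquad K_1=8/\sigma,\qquad K_2=4(5K_1+\Gamma/\sigma).
$$

Throughout the proof of (a), $N$ is sufficiently large. The required size and all implied constants depend only on $M,q,z^0$.

We prove by induction that every stage $j>N$ is reached, and that there is $a_j\in[0,\Lambda)$ with

$$
\|x_j-\gamma(a_j)\|\le K_1\theta_j^2m_j,\qquad \|d_j-\gamma'(a_j)\|\le K_2\theta_j^2 . \tag{12}
$$

The first inequality also holds for $j=N$, with $a_N=0$.

*Step 1: step lengths and tolerances.* We claim that

$$
m_j/2\le h_j\le2m_j/\sigma,\qquad \theta_j^3m_j\le\varepsilon_j\le\theta_j^2m_j . \tag{13}
$$

The lower bounds follow from $|t(d_j)|\le1$, $\theta_j\le1/2$ and $t(y_j)\ge\theta_jt_j$. The upper bounds are immediate if $t_j\ge\theta_j^2$, which includes the case $j=N$.

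If $t_j<\theta_j^2$, then (12) gives $t(\gamma(a_j))\le\bar t$. Lemma 6(b) and (12) then give $t(d_j)\le-\sigma/2$. Thus $h_j\le2t_j/\sigma$ and $t(y_j)\le t_j$, which proves (13).

In Steps 2 and 3, we show that Line 6 succeeds and that there is $a_{j+1}<\Lambda$ with

$$
\|x_{j+1}-\gamma(a_{j+1})\|\le2\varepsilon_j/\sigma,\qquad h_j/2\le a_{j+1}-a_j\le h_j/\sigma . \tag{14}
$$

*Step 2: the stage $j=N$.* Here $h_N=\theta_N^2$ and $y_N=(z^0,1-h_N)$. We have $\|H(y_N)\|\le Lh_N$, and (7) gives $\sigma_{\min}(J(y_N))\ge\sigma/2$. By Lemma 7, the tolerance is met in $O(\log N)\le N$ steps, all within $O(h_N)$ of $y_N$. So Line 6 succeeds.

By Lemma 6(b), some $a_{N+1}\in[h_N,h_N/\sigma]$ satisfies $t(\gamma(a_{N+1}))=1-h_N$. The points $x_{N+1}$ and $\gamma(a_{N+1})$ have the same last coordinate and lie within $O(h_N)$ of $x^0$. On the segment joining them, $\|J-J(x^0)\|\le\sigma/2$. Hence

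$$
\varepsilon_N\ge\|H(x_{N+1})-H(\gamma(a_{N+1}))\|\ge\tfrac\sigma2\|x_{N+1}-\gamma(a_{N+1})\|,
$$

and (14) follows.

*Step 3: a stage $j>N$.* Put $a=a_j+h_j$. By (12) and (13),

$$
\|y_j-\gamma(a)\|\le K_1\theta_j^2m_j+K_2\theta_j^2h_j+\Gamma h_j^2=O(\theta_j^2m_j).
$$

Since $\theta_j^2m_j\le\theta_jt(y_j)$, it follows that $t(\gamma(a))=(1+O(\theta_j))\,t(y_j)>0$. Thus $a<\Lambda$, and (7) gives

$$
\|H(y_j)\|=O(\theta_j^2m_j),\qquad \|H'(y_j)-H'(\gamma(a))\|=O(\theta_j). \tag{15}
$$

In particular, $\sigma_{\min}(H'(y_j))\ge\sigma/2$. If the stage is closing, then $t_j/2\le(1-\theta_j)t_j\le h_j\le\theta_j^2$, so

$$
t(y_j)\le2\theta_j^3 . \tag{16}
$$

In that case Lemma 6(b) applies at $\gamma(a)$ and gives $\sigma_{\min}(J(y_j))\ge\sigma/2$.

In both cases, Lemma 7 applies with $\omega=O(\theta_j)$. All iterates stay within $O(\theta_j^2m_j)\le t(y_j)/2$ of $y_j$. By (13) and (15), the tolerance is met in $O(\log j)\le j$ steps. Thus Line 6 succeeds, and

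$$
\zeta:=\|x_{j+1}-\gamma(a)\|=O(\theta_j^2m_j)\le h_j/4 .
$$

The function $b\mapsto\langle x_{j+1}-\gamma(b),\gamma'(a)\rangle$ has modulus at most $\zeta$ at $b=a$. Its derivative is at most $-1/2$ for $|b-a|\le2\zeta$. It therefore has a zero $a_{j+1}$ in this interval, and the second part of (14) holds.

Both $x_{j+1}$ and $\gamma(a_{j+1})$ lie within $2\zeta=O(\theta_j)\,t(\gamma(a))$ of $\gamma(a)$. Hence $a_{j+1}<\Lambda$, and $\|H'-H'(\gamma(a))\|\le\sigma/2$ on the segment joining them. Their difference is orthogonal to $\gamma'(a)$, which spans the kernel of $H'(\gamma(a))$. Therefore

$$
\varepsilon_j\ge\|H(x_{j+1})-H(\gamma(a_{j+1}))\|\ge\tfrac\sigma2\|x_{j+1}-\gamma(a_{j+1})\|,
$$

which completes (14).

*Step 4: recovery of (12).* We have $\theta_j^2\le2\theta_{j+1}^2$ and $t(y_j)\le2t_{j+1}$. Thus $\varepsilon_j\le4\theta_{j+1}^2m_{j+1}$, and (14) gives the first inequality of (12) for $j+1$.

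Put $\ell=a_{j+1}-a_j$, so that $m_j/4\le\ell\le\theta_j^2/\sigma$. Then

$$
\left\|\frac{x_{j+1}-x_j}{\ell}-\gamma'(a_{j+1})\right\|\le\frac{(K_1+2/\sigma)\theta_j^2m_j}{\ell}+\Gamma\ell\le(5K_1+\Gamma/\sigma)\theta_j^2<1 .
$$

In particular, $x_{j+1}\ne x_j$. Normalizing a nonzero vector at most doubles its distance from a given unit vector. This gives the second inequality of (12) for $j+1$.

*Step 5: the test in Line 5.* This test is first applied at $j=2N$, when the stages $N,\dots,2N-1$ have been completed. A nonclosing stage has $h_j=\theta_j^2$ and so advances $a_j$ by at least $\theta_j^2/2$. Since

$$
\sum_{j=N}^{2N-1}\frac{\theta_j^2}{2}\ge\sqrt{N/8}>\Lambda,
$$

one of these stages is closing.

If stage $j$ is closing, then $t_{j+1}=t(y_j)$, and (13) and (16) give $h_{j+1}\le4\theta_j^3/\sigma<\theta_{j+1}^2$. So stage $j+1$ is closing as well. The estimate (15) was derived before Line 6 was executed, and it gives $\|H(y_j)\|\le N\theta_j^2t_j$. Hence the test is always passed. This completes the induction and proves (a).

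For (b), take $N_0\ge16$, so that every run has $N\le2N_0$. In any run, $t_{j+1}\le\frac32(t_j+1)$. Thus $t_{2N}$, if it is reached, is bounded independently of the choices made. By (9), there is $j_0\ge4N_0$, also independent of these choices, such that every stage $j\ge j_0$ that passes Line 5 has

$$
t(y_j)\le\min\{\nu,\theta_j^2\},\qquad N\theta_j\le\min\{\nu,\omega_0\}.
$$

Here $\omega_0$ comes from Lemma 7 with $\sigma=\nu$.

The stages before $j_0$ use a bounded number of updates. For a later stage, (11) holds with $\rho=\lambda_0$, so it uses $O(\log(t_j/t(y_j)))$ updates. Moreover, the $z$-part of $y_j$ has residual

$$
\|\Phi\|\le\|H(y_j)\|+L\,t(y_j)\le(1+L)\,t(y_j).
$$

The costs telescope. Hence, within $O(\log(2/\varepsilon))$ updates, each run either reaches residual $\varepsilon$ or is abandoned. By (a), the number of runs is bounded. $\square$

We finish this section by comparing the rates. At a strictly complementary limit, (2) contains the same condition number as the limit of (1), but none of its other factors. With $s=1$ it is the factor known for linear systems [1], and blocks of larger stable rank improve it.

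If the cone condition does hold, the one-step bound (1) can itself be sharpened, without any shift.

**Proposition 1.** *Let $F:\mathbb R^n\to\mathbb R^m$ with $F(z^*)=0$. Suppose that the matrix $A$ used at $z$ has full column rank and that*

$$
|F_i(z)-A_i(z-z^*)|\le\eta|F_i(z)|\qquad\text{for all } i.
$$

*Let $\tau$ satisfy (3), let $A_\tau$ have full row rank, and put $\kappa=\kappa_2(A_\tau)$. If $\eta(\kappa+\kappa^{-1})<1$, then the step (4) satisfies*

$$
\|z^+-z^*\|^2\le\left(1-\frac{\bigl(1-\eta(\kappa+\kappa^{-1})\bigr)\operatorname{sr}(A_\tau)}{(1+\eta)^2\kappa_F^2(A)}\right)\|z-z^*\|^2 .
$$

**Proof.** Put $f=F_\tau(z)$ and $W=(A_\tau A_\tau^T)^{-1}$. The squared error decreases by

$$
2f^TWA_\tau(z-z^*)-f^TWf\ge f^TWf-2\eta\|Wf\|\|f\|.
$$

The eigenvalues of $W$ lie in an interval $[\alpha,\kappa^2\alpha]$ with $\alpha>0$. The usual proof of the Kantorovich inequality gives

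$$
\alpha(1+\kappa^2)f^TWf\ge\|Wf\|^2+\kappa^2\alpha^2\|f\|^2\ge2\kappa\alpha\|Wf\|\|f\|.
$$

The decrease is therefore at least $(1-\eta(\kappa+\kappa^{-1}))f^TWf$. By (3), $f^TWf\ge\operatorname{sr}(A_\tau)\|F(z)\|^2/\|A\|_F^2$. Finally, $(1+\eta)\|F(z)\|\ge\sigma_{\min}(A)\|z-z^*\|$. $\square$

Thus, with the selection rule (3), the permitted block condition number grows from order $\eta^{-1/2}$ to order $\eta^{-1}$, and no clustering hypothesis is needed.

## 4. Grasping Models and an Example

The results of this section are analytical. We report no numerical experiments.

### 4.1. Planar Grasping Problem

The planar model in [9] has unknown $z=(f,u^+,u^-)$ and data

$$
M=\begin{bmatrix}E&\mathsf G^T&-\mathsf G^T\\-\mathsf G&0&0\\\mathsf G&0&0\end{bmatrix},\qquad q=\begin{bmatrix}\delta^*\\P\\-P\end{bmatrix}.
$$

Here $E$ is the positive semidefinite compliance matrix, $\mathsf G$ is the grasp matrix, $\delta^*$ is the initial gap and $P$ is the load.

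At a solution, the last two blocks of $Mz+q$ are nonnegative and opposite, so they vanish. Adding the same nonnegative vector to $u^+$ and $u^-$ therefore gives another solution. Hence no solution is isolated.

The cone condition applied to two solutions $z^*$ and $z'$ forces $J(z^*)(z^*-z')=0$, where $J(z^*)$ is the generalized Jacobian used in [9]. So the cone condition and full column rank cannot both hold on a neighborhood of $z^*$. On the other hand, $M$ is positive semidefinite. By Lemmas 1 and 2, Theorem 2 covers every feasible instance of this model.

### 4.2. Three-Finger Grasping in Space

Consider a spatial model with the block structure used in [9]:

$$
M=\begin{bmatrix}X&B&\mathbf 1\\Y-B^T&0&0\\-\mathbf 1^T&0&0\end{bmatrix},\qquad q=\begin{bmatrix}q_1\\q_2\\\bar f\end{bmatrix}.
$$

Assume that $X$ is positive semidefinite and that the friction block $Y$ is entrywise nonnegative. For $z=(f,\lambda,\zeta)\ge0$, we have $z^TMz=f^TXf+\lambda^TYf\ge0$. Thus $M$ is copositive, although in general it is not positive semidefinite.

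Suppose that some $f^0\ge0$ satisfies $\mathbf 1^Tf^0\le\bar f$ and $B^Tf^0\le q_2$. This is the case when normal forces within the budget $\bar f$ can balance the load. Every $\hat z=(\hat f,\hat\lambda,\hat\zeta)\in S(0)$ has $\hat f=0$, by the last row of $M$. Therefore

$$
q^T\hat z\ge(f^0)^T(B\hat\lambda+\mathbf 1\hat\zeta)\ge0 .
$$

By Lemma 2(ii), Theorem 2 applies, whatever the size of $Y$. We do not claim admissibility for loads that can be held only by friction. For those, we assert only the conditional statement of Theorem 1.

### 4.3. An Attracting Cycle of the Unshifted Method

Theorem 2 has no counterpart for the unmodified iteration. Take

$$
M=\begin{bmatrix}1&2\\2&1\end{bmatrix},\qquad q=\begin{bmatrix}1\\1\end{bmatrix}.
$$

This pair is admissible, and its only solution is $z=0$. With one block, the method of [9] is Newton's method for $\Phi$ wherever $\Phi'$ is nonsingular.

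Use the coordinates $u=(z_1-z_2)/2$ and $\xi=z_1+z_2+1$, so that $w=Mz+q=(z_2+\xi,z_1+\xi)$. By homogeneity, the next iterate solves $\beta_iz_i^++w_i^+=0$, where

$$
\beta_i=\frac{\varrho_i-z_i}{\varrho_i-w_i},\qquad \varrho_i=\sqrt{z_i^2+w_i^2}.
$$

Solving this system gives

$$
\xi^+=\frac{\beta_1\beta_2-1}{\beta_1\beta_2+\beta_1+\beta_2-3}.
$$

On the line $\xi=0$, both $\varrho_i$ equal $\varrho=(1/2+2u^2)^{1/2}$, and

$$
\beta_1\beta_2=1,\qquad \beta_1+\beta_2-2=\frac{8u^2}{(\varrho+1)^2},\qquad \partial_\xi(\beta_1\beta_2)=\frac{2}{\varrho(\varrho+1)} .
$$

For $u\neq0$, the next iterate therefore stays on the line. There $\Phi_1=\Phi_2=\varrho+1$, so $u^+=u-\varrho(\varrho+1)/(2u)$.

When $\varrho=(1+\sqrt5)/2$, we have $4u^2=\varrho(\varrho+1)$ and hence $u^+=-u$. At both points of this cycle, the derivative of the iteration is triangular, with

$$
\frac{\partial\xi^+}{\partial u}=0,\qquad \frac{\partial u^+}{\partial u}=\frac{\partial\xi^+}{\partial\xi}=\frac{\varrho+1}{4u^2\varrho}=\varrho^{-2}<1 .
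$$

The cycle is thus attracting, and the unshifted method fails on an open set of starting points.

## 5. Conclusions

With a vanishing shift, secant extrapolation and restarts, block greedy Kaczmarz steps solve every admissible LCP at a linear rate from almost every starting point. This includes all feasible problems of class $\mathbf L$. No cone condition, rank condition, block-conditioning bound or clustering assumption is needed, and the asymptotic factor has the same form as for linear systems.

The constants $\kappa_*$, $N_0$ and $C$ depend on the data and the starting point, and we give no polynomial bound for them. Estimating them for monotone problems and testing the method in floating-point arithmetic remain to be done.
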